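# Sharp Forms of the Rosenthal-Type Inequality Behind $L^p$ Convergence of the Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hu, Schön and Ljung derived $L^p$ convergence of a particle filter from a Rosenthal-type inequality in which variances are replaced by moments of order $r\in[1,2]$. We determine how far this inequality can be improved in several ranges, without assuming symmetry. For $2<p\le3$ and $r\le p/2$ we prove a refinement whose best constant has a closed form. For $2<p<3$ and $1<r\le p/2$, when the $p$th moments dominate sufficiently, the exact worst case is a sum of only two Bernoulli variables. For $p>2$ and $r\le3/2$, the inequality holds with constant one if and only if $p\le2r$. For $r=1$ and every $p\ge3$, the exact bound is given by a symmetrized Poisson law.

## I. INTRODUCTION

This note concerns the moment inequality that Hu, Schön and Ljung [1] provide alongside their convergence theorem and apply at every sampling step of their filter. Let $\xi_1,\dots,\xi_n$ be independent, zero-mean random variables. For $p>2$ and $1\le r\le2$, put
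$$S=\sum_i\xi_i,\qquad A=\sum_iE|\xi_i|^p\in(0,\infty),\qquad B=\sum_iE|\xi_i|^r .$$
By [1, Lemma A.1], there is a constant $C$, independent of $n$ and of the distributions, such that
$$E|S|^p\le C\,(A+B^{p/r}).\tag{1}$$
We denote the least such constant by $C(p,r)$. The conditional version in [1] has the same constants, as one sees by passing to regular conditional distributions.

A finer problem is to find the *exact bound*, the supremum of $E|S|^p$ for given $A$ and $B$. Define $c,\lambda>0$ by
$$\lambda c^p=A,\qquad\lambda c^r=B.\tag{2}$$
Here $c$ is a scale and $\lambda$ is an effective number of nonzero summands.

The case $r=2$ is Rosenthal's inequality [2], and it is well understood. The growth of the constant in $p$ was found in [3], and the symmetric case was solved in [4]–[6]. Without symmetry, Pinelis [7] found the exact bound for $2<p\le3$ and $p\ge5$, and the recent preprint [8] completes the solution for all $p>2$. The extremal laws are Gaussian or Poisson limits of sums with unboundedly many terms. For nonnegative summands with prescribed first and $p$th moments, see [9].

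For $r<2$ the answers are different.

- For $2<p\le3$ and $r\le p/2$ we find the best $D$ in $E|S|^p\le A(1+D\lambda)$ (Theorem 3.1).
- If moreover $p<3$ and $r>1$, or $r=1$ and $p<p_0\approx2.234$, then for all sufficiently small $\lambda$ the exact bound is *attained with $n=2$* (Theorem 3.2).
- These results give $C(p,r)$ when $2<p\le2r\le3$, and when $2<p<3$ and $r$ is sufficiently close to $p/2$ from below (Theorem 3.3).
- For $r=1$ we find the exact bound for all $p\ge3$ and all $A,B$ (Theorem 3.4). The extremal law is symmetric even for large $p$, in contrast to the case $r=2$.

We use three ideas from earlier work. The combination of a Fourier formula with the arithmetic–geometric mean inequality is Haagerup's [10]. Reduction to two-point laws is a classical device, used for two summands by Cox and Kemperman [11]. Comparison with a compound Poisson law, followed by variation of its jumps, follows Utev [4] and Pinelis [7].

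Section II sets up the notation and the two extremal examples. Section III contains the results and their consequences for the filter, and Section IV concludes. Three auxiliary lemmas are proved in the Appendix.

## II. BACKGROUND

### A. Notation and Known Facts

Write
$$q=\frac pr,\qquad\theta=\frac{p-2r}{p-r},\qquad\delta=p-2.$$
By (2), $B^q=A\lambda^{q-1}$ and $A^\theta B^{2-\theta}=A\lambda$. Let $\Pi_\nu$ denote a Poisson variable with mean $\nu$. A prime denotes an independent copy, and $Z_\lambda=\Pi_{\lambda/2}-\Pi'_{\lambda/2}$.

In proving upper bounds we assume that each $\xi_i$ is nondegenerate and takes finitely many values. This loses nothing: conditional expectations on finite partitions approximate $\xi_i$ in $L^p$, and all our bounds are continuous in $(A,B)$.

Such a law is a mixture of a point mass at zero and zero-mean two-point laws. The law on $\{x,-y\}$, with $x,y>0$, receives the weight $(x+y)P(\xi=x)P(\xi=-y)/E\xi_+$.

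For $s\in(0,2)\cup(2,4)$, define a measure on $(0,\infty)$ by
$$dm_s=b_s\,\omega^{-s-1}d\omega,\qquad b_s=\frac2\pi\Gamma(s+1)\Big|\sin\frac{\pi s}2\Big|.$$
We use the standard formulas (see, e.g., [10])
$$|x|^s=\int(1-\cos\omega x)\,dm_s,\qquad0<s<2,\tag{3a}$$
$$|x|^s=\int\Big(\cos\omega x-1+\frac{\omega^2x^2}2\Big)dm_s,\qquad2<s<4.\tag{3b}$$

Let $\chi_i$ be the characteristic function of $\xi_i$, and put $z_i=1-\chi_i$ and $a_i=\operatorname{Re}z_i$. For $2<p<4$, formula (3b) and additivity of variances give
$$E|S|^p-A=\int\psi\,dm_p,\qquad\psi=\operatorname{Re}\prod_i\chi_i-1+\sum_ia_i.\tag{4}$$
Let $\|\cdot\|$ be the norm of $L^2(m_p)$. For the pair $\xi,-\xi'$ we have $\psi=|z|^2$, so
$$\|z\|^2=E|\xi-\xi'|^p-2E|\xi|^p.\tag{5}$$

We also need Utev's comparison theorem [4], restated in [7, Theorem A]. Let $u_k$ be the distinct nonzero values of the summands, and let $\nu_k=\sum_iP(\xi_i=u_k)$. For $p>3$, with independent Poisson variables,
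$$E|S|^p\le E\Big|\sum_ku_k\Pi_{\nu_k}\Big|^p.\tag{6}$$

### B. Two Examples

*Example 1 (two summands).* Let $I,I'$ be independent Bernoulli variables with parameter $\eta\in(0,1/2]$. Take $\xi_1=I-\eta$ and $\xi_2=\eta-I'$. With $v=\eta(1-\eta)$ and $e_s=\eta^{s-1}+(1-\eta)^{s-1}$,
$$E|S|^p=2v,\qquad A=2ve_p,\qquad B=2ve_r.$$
The value of $\lambda$ is
$$\ell(\eta)=2v\,e_p^{\theta-1}e_r^{2-\theta}.$$
Lyapunov's inequality gives $\ell\le2$. The normalized excess is
$$k(\eta)=\frac{E|S|^p-A}{A\lambda}=\frac{h(\eta)}{2e_p^\theta e_r^{2-\theta}},\tag{7}$$
where
$$h(\eta)=\frac{1-e_p}v=\frac{1-\eta^\delta}{1-\eta}+\frac{1-(1-\eta)^\delta}\eta.$$
Both $\ell$ and $k$ are unchanged if the two summands are multiplied by the same nonzero constant. As $\eta\to0$,
$$k(\eta)\to\frac{p-1}2\quad(r>1),\qquad k(\eta)\to(p-1)2^{\theta-3}\quad(r=1).\tag{8}$$
The limits differ because $e_r\to1$ for $r>1$, whereas $e_1=2$.

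*Example 2 (many summands).* Let each $\xi_i$ equal $\pm1$ with probability $\eta/2$ each, and $0$ otherwise. Then $A=B=\lambda=n\eta$. For fixed $n$, as $\eta\to0$,
$$E|S|^p=\lambda+\Big(1-\frac1n\Big)D_\infty\lambda^2+O(\lambda^3),\qquad D_\infty=2^{p-2}-1.\tag{9}$$
If instead $\lambda$ is fixed and $n\to\infty$, then $S$ converges in distribution to $Z_\lambda$.

## III. SHARP BOUNDS

For $2<p\le3$ and $1\le r\le p/2$, define
$$D=\begin{cases}(p-1)/2,&r>1,\\[2pt]\max\{2^{p-2}-1,\ (p-1)2^{-(2p-1)/(p-1)}\},&r=1.\end{cases}\tag{10}$$
Since $2^\delta-1\le\delta\le(1+\delta)/2$, this is always the larger of $D_\infty$ and the limit in (8).

For $r=1$, the ratio of the first entry of the maximum to the second has logarithmic derivative in $\delta$ at least
$$\frac1\delta-\frac1{1+\delta}-\frac{\log2}{(1+\delta)^2}>0.$$
The ratio tends to zero as $p\downarrow2$ and exceeds one at $p=9/4$. The two entries therefore cross at a unique $p_0<9/4$, numerically $p_0\approx2.234$.

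**Theorem 3.1:** If $2<p\le3$ and $1\le r\le p/2$, then
$$E|S|^p\le A(1+D\lambda)=A+DA^\theta B^{2-\theta},\tag{11}$$
and $D$ cannot be decreased. In particular, the constant $(p-1)/2$ is optimal in
$$E|S|^p\le\sum_iE|\xi_i|^p+\frac{p-1}2\Big(\sum_iE|\xi_i|^{p/2}\Big)^2 .$$

*Proof.* Optimality follows from (8) and (9). For the upper bound, put
$$J_i=(E|\xi_i|^p)^{\theta/2}(E|\xi_i|^r)^{1-\theta/2},\qquad w_i=\frac{J_i}{\sum_jJ_j},\qquad T=D\Big(\sum_jJ_j\Big)^2.$$
By Lemma A.2, the hypotheses of Lemma A.3 hold with $x_i=w_i$ and $\kappa=D_\infty/D$.

If every $w_i\le1/2$, part (i) of that lemma gives
$$\int\psi_+\,dm_p\le T\Big[\kappa+2(1-\kappa)\sum_iw_i^2\Big]\le T.\tag{12}$$
Otherwise, say $w_1>1/2$. If $n=1$ then $\psi=0$. If $n\ge2$, part (ii) with $y=(1-w_1)/w_1$ bounds the integral by $4Tw_1(1-w_1)\le T$.

Hölder's inequality gives $(\sum_jJ_j)^2\le A^\theta B^{2-\theta}$. Hence, in all cases,
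$$\int\psi_+\,dm_p\le DA^\theta B^{2-\theta},\tag{13}$$
and (11) follows from (4). $\square$

The next theorem shows that Example 1 is exactly optimal at small positive values of $\lambda$, and not only in the limit.

**Theorem 3.2:** Suppose that $2<p<3$ and $1<r\le p/2$, or that $r=1$ and $2<p<p_0$. There is $\lambda_0>0$ with the following property. For all $A,B$ with $\lambda<\lambda_0$, the supremum of $E|S|^p$ over all $n$ and all distributions with these values of $A,B$ is attained by a multiple of Example 1. For fixed $p$, one $\lambda_0$ works for all $r$ in a given compact subset of $(1,p/2]$.

*Proof.* The hypotheses say that $D>D_\infty$.

**1: A supporting power law.** Put $\beta=r-1$ if $r>1$, and $\beta=\delta$ if $r=1$. As $\eta\to0$,
$$\log k=\log D-c_0\eta^\beta+O(\eta^{2\beta}),\qquad\log\ell=\log\eta+\text{const}+O(\eta^\beta).$$
For $r>1$ we have $c_0=2-\theta$, using $2\beta\le\delta<1$. For $r=1$ we have $c_0=1/(1+\delta)$, using $\delta<1/4$.

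The functions $\log k$ and $\log(\ell/\eta)$ are convergent power series in $\eta$, $\eta^\delta$ and $\eta^\beta$. The expansions may therefore be differentiated with respect to $\log\eta$. It follows that
$$\frac{d\log k}{d\log\ell}\sim-c_0\beta\eta^\beta,\qquad\frac{d^2\log k}{d(\log\ell)^2}\sim-c_0\beta^2\eta^\beta.$$
Thus, on some interval $(0,\eta_0]$, the function $\ell$ is increasing and $\log k$ is a decreasing concave function of $\log\ell$.

For small $\lambda$, let $\eta_*\le\eta_0$ solve $\ell(\eta_*)=\lambda$. Put $k_*=k(\eta_*)$, and let $-\sigma$ be the slope of the concave function at this point. As $\lambda\to0$, we have $k_*\to D$ and $0<\sigma=O(\lambda^\beta)$. We claim that, for small $\lambda$,
$$k(\eta)\le k_*\big(\lambda/\ell(\eta)\big)^\sigma\qquad\text{for all }\eta\in(0,1/2].\tag{14}$$
For $\eta\le\eta_0$ this is concavity. For $\eta\ge\eta_0$, the right side is at least $k_*(\lambda/2)^\sigma$, which tends to $D$. By Lemma A.1, $\max_{[\eta_0,1/2]}k<D$. This proves (14).

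**2: Bounds for one summand.** Rescale so that $c=1$, that is, $A=B=\lambda$. A multiple of Example 1 with parameter $\eta_*$ has these moments and has excess $E|S|^p-A$ equal to
$$T=k_*\lambda^2.$$
We must show that $\int\psi\,dm_p\le T$ for every family with $A=B=\lambda$.

Set
$$d=2-\sigma,\qquad\tau=\frac{\theta+\sigma(1-\theta)}d,\qquad w(\xi)=\frac{\tau E|\xi|^p+(1-\tau)E|\xi|^r}\lambda.$$
For small $\lambda$ we have $1\le d\le2$ and $\theta/2\le\tau<1$, and $\tau\to\theta/2$ as $\lambda\to0$. The numbers $w_i=w(\xi_i)$ sum to one.

For a zero-mean two-point variable, (5), (7) and (14) give
$$\|z\|^2\le k_*\lambda^\sigma\Big(2(E|\xi|^p)^\tau(E|\xi|^r)^{1-\tau}\Big)^d\le T\,(2w(\xi))^d.\tag{15}$$
The norm $\|z\|$ is convex in the law of $\xi$, while $w(\xi)^{d/2}$ is concave. Hence $\|z\|^2\le T(2w(\xi))^d$ for every summand.

Next put
$$M=\sqrt{D/k_*}\;\frac{1-\theta/2}{1-\tau}\ge1,\qquad\kappa=\frac{M^2D_\infty}D.$$
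The arithmetic–geometric mean inequality gives $J_i\le\lambda w_i(1-\theta/2)/(1-\tau)$. Combining Lemma A.2 with (15), we obtain
$$\|z_i\|^2\le4Tf(w_i)^2,\qquad\|a_i\|^2\le2\kappa Tw_i^2,$$
where $f(w)=w\min\{M,(2w)^{-\sigma/2}\}$.

Let $\varepsilon=M-1+\sigma/2$. As $\lambda\to0$, we have $\varepsilon\to0$ and $\kappa\to D_\infty/D<1$. Take $\lambda$ so small that
$$12\varepsilon\le1-\kappa.\tag{16}$$
In particular, $\kappa\le1-\sigma$. We now apply Lemma A.3 with $x_i=f(w_i)$.

**3: No dominant summand.** Suppose that all $w_i\le1/2$. Part (i) gives
$$\int\psi\,dm_p\le T\sum_iw_i\big[(2w_i)^{1-\sigma}+\kappa(1-2w_i)\big].$$
Each bracket is at most one, because $x^{1-\sigma}\le1-(1-\sigma)(1-x)$.

**4: One dominant summand.** Suppose that $w_1>1/2$ and $n\ge2$. Let $w_2$ be the largest remaining weight, and put $W=1-w_1$ and $\Delta=W-w_2$.

The function $f$ is increasing. On $(0,1/2]$ it satisfies $w\le f(w)\le Mw$ and has slope at least $1-\sigma/2$. In the notation of Lemma A.3, therefore,
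$$X\le f(w_2)+M\Delta\le f(W)+\varepsilon\Delta,\qquad Q\ge W\Delta.$$
Choose $y=f(W)/f(w_1)\le1$. Since $f(w_1)\le1$, $\Delta\le f(W)$ and $\varepsilon\le1$,
$$X^2/y\le f(w_1)f(W)+3\varepsilon\Delta.$$
Part (ii) now gives
$$\frac1T\int\psi\,dm_p\le(4w_1W)^{d/2}+6\varepsilon\Delta-2(1-\kappa)W\Delta.$$
If $W\ge1/4$, the first term is at most one and the other two have a nonpositive sum by (16). If $W<1/4$, the right side is at most $\sqrt{3/4}+1/8<1$.

**5: Uniformity.** For $r$ in a compact subset of $(1,p/2]$, the exponent $\beta$ stays away from zero, so the expansions in Step 1 are uniform. The gap on $[\eta_0,1/2]$ is also uniform, because the proof of Lemma A.1 gives $k\le h/2$ and $h$ does not involve $r$. All the limits used above are therefore uniform. $\square$

We now return to the constant in (1).

**Theorem 3.3:**

(i) Let $1\le r\le3/2$ and $p>2$. Then $C(p,r)=1$ if $p\le2r$, and $C(p,r)>1$ otherwise.

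(ii) For every $p\in(2,3)$ there is $r_0<p/2$ such that, for $r_0<r<p/2$,
$$C(p,r)=\max_{0<\eta\le1/2}\frac{2v}{2ve_p+(2ve_r)^{p/r}}.\tag{17}$$

*Proof.* **1: Lower bounds.** Letting $\lambda\to0$ in (9) shows that $C(p,r)\ge1$. If $q>2$, then $\lambda^q=o(\lambda^2)$, and (9) with $n=2$ gives $C(p,r)>1$.

**2: The upper bound in (i).** Let $2<p\le2r\le3$. Inequality (13), applied with exponent $2r$, gives
$$\int\psi_+\,dm_{2r}\le(r-\tfrac12)B^2.$$
Also $\psi_+\le\sum_ia_i$, so (3a) gives $\int\psi_+\,dm_r\le B$. Since $p=(q-1)2r+(2-q)r$, Hölder's inequality yields
$$E|S|^p-A\le e^{L(p)}B^q,$$
where
$$L(p)=\log b_p+\Big(\frac pr-1\Big)\log\frac{r-1/2}{b_{2r}}-\Big(2-\frac pr\Big)\log b_r.$$
We have $L(2r)=\log(r-1/2)\le0$. It suffices to show that $L$ is concave on $(2,2r]$ and that $L'(2r)>0$.

The function $G(x)=(\log\Gamma)''(x)=\sum_{j\ge0}(x+j)^{-2}$ is decreasing and convex. For $x>1$ it satisfies $1/x+1/(2x^2)\le G(x)\le1/(x-1)$. Consequently,
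$$L''(p)=G(p+1)-\frac{\pi^2}{4\sin^2(\pi p/2)}<0.$$
Direct differentiation also gives
$$rL'(2r)=r^2\int_0^1u\,G(r+1+ru)\,du+\frac{\pi r}2\cot\pi r-\log\frac{2\sin(\pi(r-1)/2)}{r-1/2}.$$

By Jensen's inequality, the first term is at least $r^2G(7/2)/2\ge8r^2/49$. The second is at least $3/2-r$, since $\cot\pi r=\tan(\pi(3/2-r))$. Their sum is thus at least $18/49$ for $1<r\le3/2$.

Bounding the sine by its tangent at $r=3/2$ gives $2\sin(\pi(r-1)/2)\le\sqrt2\,(r-1/2)$. Hence
$$rL'(2r)\ge\frac{18}{49}-\frac{\log2}2>0.$$

**3: Part (ii).** Since $C(p,r)>1$, only families with $E|S|^p>A+B^q$ matter. By (11), these satisfy $\lambda<D^{1/(q-2)}$. As $D=(p-1)/2<1$, this bound tends to zero when $r\uparrow p/2$.

For $r$ close enough to $p/2$, Theorem 3.2 therefore reduces the supremum to Example 1. The ratio in (17) tends to one as $\eta\to0$, so its supremum is attained. $\square$

*Remark 3.1:* For symmetric summands $z_i=a_i$, and the proof of Theorem 3.1 gives (11) with $D_\infty$ in place of $D$. Under the hypotheses of Theorem 3.2, symmetric summands therefore fall strictly short of the exact bound for small $\lambda$.

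At the endpoint $r=1$, the situation for $p\ge3$ is the opposite: symmetric summands give the exact bound for every $\lambda$.

**Theorem 3.4:** Let $r=1$ and $p\ge3$. For all $A,B>0$, the supremum of $E|S|^p$ equals $c^pE|Z_\lambda|^p$. Consequently,
$$C(p,1)=\sup_{\lambda>0}\frac{E|Z_\lambda|^p}{\lambda+\lambda^p}.$$

*Proof.* Example 2, multiplied by $c$ and with $\eta=\lambda/n$, gives the lower bound by Fatou's lemma. For the upper bound it suffices to treat $p>3$, since $p=3$ follows by continuity for finitely valued summands.

**1: A finite-dimensional problem.** In (6), put $\mu_k=\nu_k|u_k|$ and $y_k=|u_k|^{p-1}$. Because the summands have mean zero,
$$\sum_{u_k>0}\mu_k=\sum_{u_k<0}\mu_k=\frac B2,\qquad\sum_k\mu_ky_k=A.$$
Keep the $\mu_k$ and the signs of the $u_k$ fixed. Let the $y_k$ vary between the smallest and largest of their original values, subject to the last equation. Then
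$$V=\sum_ku_k\Pi_{\mu_k/|u_k|}$$
always has mean zero. Choose a maximizer of $F=E|V|^p$ on this compact set.

**2: The first-order condition.** Put $g(u)=E|V+u|^p$. The derivative of $F$ in the Poisson mean $\nu_k$ is $g(u_k)-g(0)$. Its derivative in $u_k$, at fixed $\nu_k$, is $\nu_kg'(u_k)$. Using
$$ug'(u)-g(u)+g(0)=u^2\int_0^1s\,g''(su)\,ds,$$
we obtain
$$\frac{\partial F}{\partial y_k}=\mu_kEH(V/u_k),\qquad H(x)=p\int_0^1s|s+x|^{p-2}ds.$$
The function $H$ is strictly convex.

If $|u_j|>|u_k|$, it is feasible to lower $y_j$ and raise $y_k$. At the maximizer, therefore,
$$|u_j|>|u_k|\quad\Longrightarrow\quad EH(V/u_j)\ge EH(V/u_k).\tag{18}$$

**3: Jumps of the same sign coincide.** If $Y$ is nondegenerate with mean zero and $0<s<1$, then
$$EH(sY)\le sEH(Y)+(1-s)H(0)<EH(Y).$$
By (18), all positive jumps thus have a common value $c_1$, and all negative jumps have a common value $-c_2$.

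**4: The two sizes coincide.** Define $Y(\mu,u)=u\Pi_{\mu/u}-\mu$ for $\mu,u>0$. This variable increases in convex order with each parameter:

- Raising $\mu$ adds an independent, nondegenerate, zero-mean variable. The increase is strict for strictly convex functions.
- Raising $u$ to $\bar u$ is achieved by retaining each Poisson point with probability $u/\bar u$ and giving it size $\bar u$. This preserves the conditional mean.

Suppose that $c_1>c_2$; the other case follows by reflection. With $\mu=B/2$, we have, in distribution,
$$V/c_1=Y(\mu/c_1,1)-Y'(\mu/c_1,c_2/c_1),$$
$$V/(-c_2)=Y(\mu/c_2,1)-Y'(\mu/c_2,c_1/c_2).$$
Hence $EH(V/c_1)<EH(V/(-c_2))$, contradicting (18).

Thus $c_1=c_2$, and the constraints give $V=cZ_\lambda$ in distribution. Inequality (6) completes the proof. $\square$

*Remark 3.2:* The endpoint $r=1$ cannot in general be reached by continuity. For $p\ge4$, the results of [7], [8] give $E|S|^p\le c^pE|\Pi_\lambda-\lambda|^p$ whenever $A=\lambda c^p$ and $\sum_iE\xi_i^2\le\lambda c^2$. The variance condition follows from (2) by Hölder's inequality. For $r>1$, sums of $n$ centered Bernoulli variables with parameter $\lambda/n$ approach equality. Hence
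$$C(p,r)=\sup_{\lambda>0}\frac{E|\Pi_\lambda-\lambda|^p}{\lambda+\lambda^{p/r}},\qquad p\ge4,\quad1<r\le2.$$
For $p=6$ this gives
$$\liminf_{r\downarrow1}C(6,r)\ge\max_{\lambda>0}\frac{1+25\lambda+15\lambda^2}{1+\lambda^5}>23,$$
whereas Theorem 3.4 gives
$$C(6,1)=\max_{\lambda>0}\frac{1+15\lambda+15\lambda^2}{1+\lambda^5}\approx17.06.$$

We finish with the consequences for Algorithm 1 of [1]. Its resampling step forms $\pi^N_{t|t}$ from $N$ conditionally independent draws from the weighted measure $\tilde\pi^N_{t|t}$. Write $(\pi,\phi)=\int\phi\,d\pi$, let $\mathcal G_t$ be generated by the weighted particles, and put
$$R=(\pi^N_{t|t},\phi)-(\tilde\pi^N_{t|t},\phi),\qquad M_s=\big(\tilde\pi^N_{t|t},\,|\phi-(\tilde\pi^N_{t|t},\phi)|^s\big).$$

**Corollary 3.1:** Let $N\ge3$ and $M_1>0$.

(i) For $2<p\le3$,
$$E(|R|^p\mid\mathcal G_t)\le\frac{M_p}{N^{p-1}}+\Big(D_\infty+\frac{p-1-2D_\infty}N\Big)\frac{M_{p/2}^2}{N^{p-2}}.\tag{19}$$
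No coefficient below $(1-1/N)D_\infty$ can replace the bracket for all weights and all $\phi$.

(ii) For $p\ge3$, with $c=(M_p/M_1)^{1/(p-1)}$ and $\lambda=NM_1/c$,
$$E(|R|^p\mid\mathcal G_t)\le(c/N)^pE|Z_\lambda|^p.$$
For fixed $c$ and $\lambda$, the ratio of the two sides can tend to one as $N\to\infty$.

*Proof.* Apply (12) with $r=p/2$ and $w_i=1/N$ for (i), and Theorem 3.4 for (ii). For sharpness, let two particles have weight $\eta/2$ each and values $\phi=\pm c$, and let $\phi$ vanish at the others. This realizes Example 2. $\square$

*Remark 3.3:* The algorithm in [1] covers two standard prediction rules. Consider one prediction draw, before the acceptance test. Under uniform mixing the new particles are conditionally i.i.d., so the coefficient in (19) applies.

Under the rule of Gordon *et al.* [12], each particle has its own parent. Take $\phi$ to be the indicator of a set that two parents reach with probabilities $\eta$ and $1-\eta$, and that the others cannot reach. This realizes Example 1. For $2<p<3$, the best coefficient for this rule is therefore $(p-1)/2$ for every $N\ge2$, while for uniform mixing it tends to the smaller value $2^{p-2}-1$.

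## IV. CONCLUSION

Replacing variances by lower moments, as in [1], changes the extremal distributions in Rosenthal's inequality. For $2<p<3$, $1<r\le p/2$ and small $\lambda$, two Bernoulli summands are the exact worst case among sums of any length. For $r=1$ and $p\ge3$, the worst case is symmetrized Poisson for every $\lambda$.

The threshold $\lambda_0$ in Theorem 3.2 is not explicit, and we have not found the exact bound beyond it. The sharpness statements for the particle filter concern single sampling steps. They do not identify the best constant in the multi-step bound of [1, Theorem 3.1].

## APPENDIX

Throughout the Appendix, $2<p\le3$ and $1\le r\le p/2$.

**Lemma A.1:** For $0<\eta\le1/2$ we have $k(\eta)\le D$. The inequality is strict if $D>D_\infty$.

*Proof.* The identity
$$\frac{1-x^\delta}{1-x}=\delta\int_0^1(1-s+sx)^{\delta-1}ds$$
shows that $h$ is convex on $(0,1)$, and strictly convex if $\delta<1$. Its limit at both endpoints is $1+\delta$. Hence $h\le1+\delta$, strictly if $\delta<1$.

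Hölder's inequality gives $e_p^\theta e_r^{2-\theta}\ge e_{p/2}^2\ge1$. Thus $k\le h/2$, which settles the case $r>1$.

For $r=1$ we have $\theta=\delta/(1+\delta)$, and the claim becomes
$$he_p^{-\theta}\le\max\{1+\delta,\ 2^{3-\theta}(2^\delta-1)\}.$$
Note that $e_p\ge2^{-\delta}$ and $\delta\theta=\delta-\theta$.

First let $1/4\le\delta\le1$. The inequality $1+\delta\le8(1-2^{-\delta})$ holds at both endpoints, and hence throughout by concavity. Therefore
$$he_p^{-\theta}\le(1+\delta)2^{\delta-\theta}\le2^{3-\theta}(2^\delta-1).$$

Now let $\delta<1/4$, which includes all $p<p_0$. Since $h(1/2)=4(1-2^{-\delta})\le3\delta$, convexity gives
$$h(\eta)\le1+\delta-2\eta(1-2\delta)\le1+\delta-\eta.$$
On the other hand, $x^{-\theta}\ge1-\theta(x-1)$ with $x=1/e_p$ gives
$$(1+\delta)e_p^\theta\ge1+\delta-\frac{\delta vh}{e_p}>1+\delta-\eta.$$
The last step uses $v\le\eta$ and $\delta h/e_p\le\frac14\cdot\frac54\cdot2^{1/4}<1$. Hence $he_p^{-\theta}<1+\delta$. $\square$

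**Lemma A.2:** Let $\xi$ be finitely valued with mean zero, and put $J=(E|\xi|^p)^{\theta/2}(E|\xi|^r)^{1-\theta/2}$. Then
$$\|z\|^2\le4DJ^2,\qquad\|a\|^2\le2D_\infty J^2.$$

*Proof.* For a two-point law, (5) and (7) give $\|z\|^2=4kJ^2$, and Lemma A.1 applies. The first bound extends to mixtures because $\|z\|$ is convex and $J$ is concave in the law.

Applying (5) to a random sign gives $\|1-\cos\omega\|^2=2^{p-1}-2=2D_\infty$. Since $a(\omega)=E(1-\cos\omega\xi)$, scaling and Minkowski's inequality give
$$\|a\|\le\sqrt{2D_\infty}\,E|\xi|^{p/2}.$$
Finally, $E|\xi|^{p/2}\le J$ by Hölder's inequality. $\square$

**Lemma A.3:** Let $w_1,\dots,w_n>0$ sum to one. Suppose that, for some $T>0$, $\kappa\in[0,1]$ and $x_i\ge0$,
$$\|z_i\|^2\le4Tx_i^2,\qquad\|a_i\|^2\le2\kappa Tw_i^2.$$

(i) If all $w_i\le1/2$, then
$$\int\psi_+\,dm_p\le T\sum_i\big[2x_i^2+\kappa w_i(1-2w_i)\big].$$

(ii) Suppose that $n\ge2$ and that $x_i\ge w_i$ for $i\ge2$. Put
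$$W=\sum_{i\ge2}w_i,\qquad X=\sum_{i\ge2}x_i,\qquad Q=\sum_{i\ge2}w_i(W-w_i).$$
Then, for every $y\in(0,1]$,
$$\int\psi_+\,dm_p\le2T\big[yx_1^2+X^2/y-(1-\kappa)Q\big].$$

*Proof.* (i) Let $|\chi|\le1$, $z=1-\chi$, $a=\operatorname{Re}z$ and $s\ge2$. The function $x^{s/2}-sx/2$ is nonincreasing on $[0,1]$, and $(1-a)^2\le|\chi|^2\le1$. Hence
$$|\chi|^s\le|1-a|^s+\frac s2(|z|^2-a^2).$$
For $0\le a\le2$, Taylor's formula gives $|1-a|^s\le1-sa+s(s-1)a^2/2$. Consequently,
$$|\chi|^s-1+sa\le\frac s2|z|^2+\frac{s(s-2)}2a^2.$$
Use this with $s=1/w_i$ in the inequality $\prod_i|\chi_i|\le\sum_iw_i|\chi_i|^{1/w_i}$. We obtain
$$\psi\le\frac12\sum_i\Big[|z_i|^2+\Big(\frac1{w_i}-2\Big)a_i^2\Big].\tag{20}$$
The right side is nonnegative, and integration proves (i).

(ii) Let $\bar z=1-\prod_{i\ge2}\chi_i$. Let $\bar\psi$ be the function in (4) for the doubled family $\xi_2,\dots,\xi_n,-\xi_2',\dots,-\xi_n'$. Expanding the products gives
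$$\psi=\tfrac12\bar\psi-\tfrac12|\bar z|^2+\operatorname{Re}(z_1\bar z)\le\tfrac12\bar\psi+\tfrac y2|z_1|^2+\tfrac12\big(\tfrac1y-1\big)|\bar z|^2.$$

Apply (20) to the doubled family with weights $w_i/(2W)\le1/2$, and use $|\bar z|\le\sum_{i\ge2}|z_i|$. The resulting majorant of $\psi$ is nonnegative. Integrating it gives
$$\int\psi_+\,dm_p\le2T\Big[\sum_{i\ge2}x_i^2+\kappa Q+yx_1^2+\Big(\frac1y-1\Big)X^2\Big].$$
Finally, with indices running over $2,\dots,n$,
$$X^2-\sum_ix_i^2=\sum_{i\ne j}x_ix_j\ge\sum_{i\ne j}w_iw_j=Q,$$
which proves (ii). $\square$
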